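# Optimal Rates and Order Selection for Shape-Constrained Functional Regression with Bernstein Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosal, Ghosh, Urbanek, Schrack and Zipunnikov (2023) estimate a nonnegative, monotone or convex coefficient function in scalar-on-function regression by constrained least squares over Bernstein polynomials of order $N$. They prove consistency, without a rate, when $N\log N/n\to0$. We determine the rate of convergence of this estimator and the orders at which it is optimal. Suppose that the $k$th derivative is constrained and that the predictor has exact smoothness $r$, and put $\gamma=k+r$. If the covariance kernel is strictly positive definite, the worst-case prediction error has exact order
$$N^{-\min(\gamma,2)}+n^{-(2\gamma+1)/(2\gamma+2)}$$
for every $N$, however large. The second term is the minimax rate. It is attained without a penalty or a logarithmic loss, and the errors need only a bounded conditional variance. For Brownian motion a third term $(\log N)/n$ appears and cannot be removed. We also obtain optimal rates for the coefficient function itself, and nearly parametric rates when it has few knots. Under the original assumptions alone, the sharp growth condition for consistency is $N=o(n)$.

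## 1 Introduction

Scalar-on-function regression (SOFR) relates a scalar response to a random curve through an unknown coefficient function. Estimating this function is an ill-posed problem. Optimal rates over Sobolev-type classes have been obtained by truncation and by roughness penalties (Hall and Horowitz, 2007; Crambes et al., 2009; Cardot and Johannes, 2010; Yuan and Cai, 2010). These methods balance bias against variance through a smoothing parameter, which may be selected from the data (Comte and Johannes, 2012).

In ordinary nonparametric regression, a shape restriction can replace the smoothing parameter. Isotonic and convex least squares attain the rates $n^{-2/3}$ and $n^{-4/5}$ and adapt to functions with few pieces (Zhang, 2002; Chatterjee et al., 2015; Guntuboyina and Sen, 2015; Bellec, 2018). Heavy-tailed errors are studied by Han and Wellner (2018) and Baraud (2026). Regularizing effects of constraints are also known in nonnegative least squares (Slawski and Hein, 2013) and instrumental variable regression (Chetverikov and Wilhelm, 2017).

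Ghosal et al. (2023) brought the constrained Bernstein sieve of Wang and Ghosh (2012) to functional regression. Their Theorem 1 gives consistency in SOFR when $N\log N/n\to0$. Its proof compares the constrained estimator with the unconstrained one, so it cannot quantify a gain from the constraint. They leave the theoretically optimal $N$ open. Since then, Han et al. (2024) have shown that constrained smoothers in function-on-scalar regression retain the unconstrained rates, and Durbán et al. (2026) have developed a conic optimization method for constrained P-splines. We know of no earlier optimal rate in SOFR for an estimator regularized by its shape alone.

In this article, we keep the estimator of Ghosal et al. (2023) and strengthen their theorem in three ways.

1. Under their assumptions, $N=o(n)$ suffices for consistency, and no weaker growth condition does. If the covariance is strictly positive definite on measures, every sequence $N\to\infty$ is consistent (Theorem 1).
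2. We prove a finite-sample oracle inequality in which $N$ affects the variance at most logarithmically. It gives rates for prediction and for the coefficient function (Theorems 2 and 3).
3. We prove matching lower bounds, which identify the orders $N$ at which the estimator is minimax (Theorem 4).

The main step is to majorize the integrated noise by a smooth random function with small Sobolev norm. Projecting out a finite-dimensional part of the noise follows Dalalyan et al. (2017) and Ortelli and van de Geer (2021). The majorant is a one-sided relative of the dual certificates of Candès and Fernandez-Granda (2014). To pass from the sample to the population we use a form of the small-ball method (Mendelson, 2015).

Section 2 describes the model and states the results. Section 3 works out some standard predictors, and Section 4 discusses limitations. The proofs are in Appendices A–D.

## 2 Methodology

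### 2.1 Modeling Framework

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$$Y=\alpha+\langle X,\beta\rangle+\epsilon,\qquad \langle X,\beta\rangle=\int_0^1X(t)\beta(t)\,dt,\qquad \beta\in L^2[0,1].$$
The following condition is assumed throughout, with $\sigma>0$.

**(A1)** $E\|X\|_{L^2}^2<\infty$, $E(\epsilon\mid X)=0$ and $E(\epsilon^2\mid X)\le\sigma^2$.

Centering $X$ only changes the intercept, so we take $EX=0$. Let $\Gamma$ be the covariance kernel, and put $\|g\|_\Gamma^2=E\langle X,g\rangle^2$. For a function $F$ of $X$, write $F_i=F(X_i)$ and
$$\|F\|^2=EF^2,\qquad \|F\|_n^2=\frac1n\sum_{i=1}^nF_i^2,\qquad \xi(F)=\frac1n\sum_{i=1}^n\epsilon_iF_i .$$

### 2.2 Shape Classes and the Bernstein Sieve

Fix an integer $k\ge0$. The shape restriction is that the $k$th derivative is nonnegative. The cases $k=0,1,2$ are nonnegativity, monotonicity and convexity, and the opposite shapes follow by a change of sign.

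For $k\ge1$, let $\mathcal F$ consist of the functions
$$g=p_g+\int\tau_s\,d\mu_g(s),\qquad \tau_s(t)=\frac{(t-s)^{k-1}}{(k-1)!}1\{t>s\},$$
where $p_g$ is a polynomial of degree less than $k$ and $\mu_g=D^kg$ is a finite positive measure on $(0,1)$. For $k=0$, let $\mathcal F$ consist of the nonnegative $g\in L^2$, with $p_g=0$ and $d\mu_g=g\,dt$. Put
$$V(g)=\mu_g((0,1)),\qquad \mathcal F(L)=\{g\in\mathcal F:V(g)\le L\}.$$
For example, when $k=1$ the class $\mathcal F(L)$ contains all nondecreasing functions with total increase at most $L$, including those with jumps.

Let $b_j(t,N)=\binom Njt^j(1-t)^{N-j}$. The sieve $\mathcal F_N$ consists of the polynomials $\sum_{j=0}^N\beta_jb_j(\cdot,N)$ whose coefficients have nonnegative $k$th differences. Equivalently, $f\in\mathcal F_N$ when $f^{(k)}$ is a nonnegative combination of the $b_j(\cdot,N-k)$. Degree elevation gives $\mathcal F_N\subset\mathcal F_{N+1}\subset\mathcal F$. We write $\mathcal F_\infty=\bigcup_N\mathcal F_N$.

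For $N\ge k+2$, the estimator is
$$(\hat\alpha_N,\hat\beta_N)\in\operatorname*{argmin}_{a\in\mathbb R,\ f\in\mathcal F_N}\ \sum_{i=1}^n\{Y_i-a-\langle X_i,f\rangle\}^2 .$$
This is the quadratic program solved by Ghosal et al. (2023). It places no bound on the size of the coefficients. A minimizer exists because the fitted vectors form a polyhedral cone, and our results hold for every minimizer. The in-sample and out-of-sample prediction errors are
$$R_n(N)=\|\hat\alpha_N-\alpha+\langle X,\hat\beta_N-\beta\rangle\|_n^2,\qquad R(N)=(\hat\alpha_N-\alpha)^2+\|\hat\beta_N-\beta\|_\Gamma^2 .$$

### 2.3 Consistency of the Constrained Estimator

Ghosal et al. (2023) assume that $\|X\|_{L^2}$ and the conditional variance are bounded, that the covariance eigenvalues are positive and distinct, and that $\beta$ is smooth and approximable by the sieve. Their proof works with the in-sample norm.

Positive eigenvalues mean that $\Gamma$ is strictly positive definite on $L^2$. The behavior of the estimator changes when the same property holds for measures.

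**(P)** $\Gamma$ is continuous, and $\iint\Gamma\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$ on $[0,1]$.

**Theorem 1.** *Let $N_n\to\infty$, and suppose that $\inf_{g\in\mathcal F_\infty}\|g-\beta\|_\Gamma=0$.*

*(a) If $N_n/n\to0$, then $ER_n(N_n)\to0$.*

*(b) If $\limsup N_n/n>0$, there is a predictor with $\|X\|_{L^2}\le1$ and positive, distinct covariance eigenvalues for which $R_n(N_n)$ does not tend to zero in probability. This occurs with $\beta=0$ and independent standard normal errors.*

*(c) Suppose that (P) holds, $X$ has continuous paths and $E\sup_tX(t)^2<\infty$. Then $\sup_{N\ge N_n}R(N)\to0$ almost surely. If also $k\ge1$ and $\beta$ is continuous, then for every compact interval $T\subset(0,1)$,*
$$\sup_{N\ge N_n}\ \sup_{t\in T}|\hat\beta_N(t)-\beta(t)|\to0\quad\text{almost surely.}$$

**Proof.** See Appendix A.

### 2.4 Rates of Convergence

Let $r>0$ be a non-integer, and define
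$$\gamma=k+r,\qquad \rho_n=n^{-(2\gamma+1)/(2\gamma+2)}.$$
Write $H^\nu$ for the Sobolev space of order $\nu$ on $\mathbb R$. We use the following conditions.

**(A2)** $X$ is $\lfloor r\rfloor$ times differentiable in mean square, and $\|X^{(\lfloor r\rfloor)}(s)-X^{(\lfloor r\rfloor)}(t)\|\le C|s-t|^{r-\lfloor r\rfloor}$.

**(A3)** For some $q>\max(2,1/\gamma)$, $(E|\langle X,g\rangle|^q)^{1/q}\le C\|g\|_\Gamma$ for all $g\in L^2$.

**(A4)** $|\langle g,\psi\rangle|\le C\|g\|_\Gamma\|\psi\|_{H^{r+1/2}}$ for all $g\in L^2$ and $\psi\in C_c^\infty(0,1)$.

Condition (A2) says that $X$ has smoothness $r$, and (A4) says that it is no smoother. Condition (A3) holds for every Gaussian process. When $\gamma>1/4$, it follows from the usual fourth-moment assumption. No spacing of eigenvalues is needed. The constants $c,C$ may depend on $k,r,q$ and the law of $X$, and may change from line to line.

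A *gauge* is a 1-Lipschitz function $d:[0,1]\to(0,1/8]$. It acts as a local bandwidth in the analysis, but the estimator does not use it.

**Theorem 2.** *Assume (A2)–(A4), and let $\beta\in L^2$ be arbitrary. Let $k+2\le N_0\le N_1<\infty$ and $g\in\mathcal F$, and let $d$ be a gauge with $d(0),d(1)\le1/(8N_1)$. Put*
$$D=\int_0^1\frac{ds}{d(s)},\qquad Q=\int d(s)^\gamma\,d\mu_g(s).$$
*If $0<\delta<1$ and $D\le c\delta^2n$, then with probability at least $1-\delta$,*
$$\sup_{N_0\le N\le N_1}R(N)\le\frac C{\delta^2}\left\{\|\beta-g\|_\Gamma^2+V(g)^2N_0^{-\min(\gamma,2)}+\frac{\sigma^2D}n+\frac{\sigma Q}{\sqrt n}+\frac{Q^2}n\right\}.\tag{1}$$
*If (P) also holds, then (1) is valid with $N_1=\infty$ and any gauge, provided that $V(g)\{d(0)^r+d(1)^r\}$ is added to $Q$.*

**Proof.** See Appendix B.

Here $N_1=\infty$ means that the supremum is over all integers $N\ge N_0$. In the next theorem, $N_0$, $N_1$ and $J$ may depend on $n$, while $L$ and $\sigma$ are fixed. The $O_P$ bounds are uniform over the stated classes of $\beta$ and over errors satisfying (A1).

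**Theorem 3.** *Assume (A2)–(A4), and let $\beta\in\mathcal F(L)$.*

*(a) If $\log N_1=o(n)$, then*
$$\sup_{N_0\le N\le N_1}R(N)=O_P\left(N_0^{-\min(\gamma,2)}+\rho_n+\frac{\log N_1}n\right).\tag{2}$$
*Under (P), this holds with $N_1=\infty$ and without the last term.*

*(b) If $\mu_\beta$ is carried by $J\ge1$ points and $J\log n=o(n)$, then $\rho_n$ may be replaced by $(J\log n)/n$ in both statements of (a).*

*(c) Let $k\ge1$, and choose $N_0,N_1$ so that the bound in (a) is of order $\rho_n$. For every compact interval $T\subset(0,1)$,*
$$\sup_{N_0\le N\le N_1}\|\hat\beta_N-\beta\|_{L^1(T)}=O_P\big(n^{-k/(2\gamma+2)}\big).$$
*The same bound holds in $L^2(T)$ if $\mu_\beta$ has a density with $L^2$ norm at most $L$.*

*(d) If (A4) is replaced by (P), then with $\gamma'=\gamma-1/q$,*
$$\sup_{N\ge N_0}R(N)=O_P\big(N_0^{-\min(\gamma,2)}+n^{-(2\gamma'+1)/(2\gamma'+2)}\big).$$

**Proof.** See Appendix C.

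*Remark 1.* The bounds are simultaneous in $N$. They therefore cover cross-validation, and any other data-driven choice from $[N_0,N_1]$.

*Remark 2.* Tuned smoothing splines attain $\rho_n$ when $\beta^{(k)}\in L^2$ and $k\ge1$ (Crambes et al., 2009; Yuan and Cai, 2010). Under the shape restriction, $\beta^{(k)}$ need only be a finite measure, and no penalty is required. Part (b) covers monotone step functions and convex piecewise linear functions, with no condition on the spacing of the knots.

### 2.5 Choice of the Order of the Bernstein Basis

Each of the three terms in (2) is needed.

**Theorem 4.** *Fix any predictor satisfying (A2) and (A4). Let the errors be $N(0,\sigma^2)$ and independent of $X$, and let $L>0$. There is $c>0$, not depending on $n$ or $N$, for which the following hold.*

*(a) Every estimator $\tilde\beta$ satisfies*
$$\sup_{\beta:\ 0\le\beta^{(k)}\le L}P\left(\|\tilde\beta-\beta\|_\Gamma^2\ge c\rho_n\ \text{ and }\ \|\tilde\beta-\beta\|_{L^1[1/4,3/4]}\ge cn^{-k/(2\gamma+2)}\right)\ge\frac17 .$$

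*(b) For every $N$ there is an infinitely differentiable $\beta\in\mathcal F(L)$ with*
$$\inf_{f\in\mathcal F_N}\|f-\beta\|_\Gamma^2\ge cN^{-\min(\gamma,2)}.$$

*(c) If $X$ is standard Brownian motion, $\beta=0$ and $\log N\le n$, then $P\{R(N)\ge c(\log N)/n\}\ge c$.*

**Proof.** See Appendix D.

Under (A2)–(A4) and (P), the worst-case prediction error over $\mathcal F(L)$ thus has exact order $N^{-\min(\gamma,2)}+\rho_n$ in probability. **The estimator is minimax rate optimal if and only if**
$$N\gtrsim n^{\frac{2\gamma+1}{(2\gamma+2)\min(\gamma,2)}}.\tag{3}$$

*Remark 3.* For $k\ge1$ the exponent in (3) is less than one. Hence $N=n$ is rate optimal under (A2)–(A4) for all $r$, $L$ and $\sigma$, with or without (P).

## 3 Examples

**Stationary predictors.** Let $X$ be stationary and Gaussian, with spectral density comparable to $(1+\omega^2)^{-r-1/2}$. This includes Matérn processes of non-integer smoothness and, for $r=1/2$, the Ornstein–Uhlenbeck process. The spectral representation gives (A2) and
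$$\iint\Gamma\,d\nu\,d\nu\asymp\int|\hat\nu(\omega)|^2(1+\omega^2)^{-r-1/2}\,d\omega .$$
This implies (P), and (A4) follows by the Cauchy–Schwarz inequality. For $r=1/2$ the results are as follows.

| Constraint | Minimax prediction rate | Optimal orders | Interior $L^1$ rate for $\beta$ |
|---|---|---|---|
| Nonnegative | $n^{-2/3}$ | $N\gtrsim n^{4/3}$ | none possible uniformly |
| Monotone | $n^{-4/5}$ | $N\gtrsim n^{8/15}$ | $n^{-1/5}$ |
| Convex | $n^{-6/7}$ | $N\gtrsim n^{3/7}$ | $n^{-2/7}$ |

For the nonnegativity constraint, the condition $N\log N/n\to0$ excludes every optimal order.

**Brownian motion.** Put $G(s)=\int_s^1g$. Then $\|g\|_\Gamma=\|G\|_{L^2}$, and $\langle g,\psi\rangle=\langle G,\psi'\rangle$ for $\psi\in C_c^\infty(0,1)$. So (A2)–(A4) hold with $r=1/2$, but (P) fails because $X(0)=0$. For $\log N=o(n)$, the worst-case error has exact order
$$N^{-\min(\gamma,2)}+\rho_n+(\log N)/n .$$
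Within this range, the optimal orders are those in the table that also satisfy $\log N\lesssim n^{1/(2k+3)}$.

## 4 Discussion

For a large class of predictors, the shape restriction controls the variance of the estimator by itself. The order of the basis then only needs to be large enough to make the bias small. Theorem 1(b) shows that some condition beyond positive eigenvalues is necessary for this.

The results assume fully observed curves and a scalar response. Optimality refers to the worst case over $\mathcal F(L)$, and a small order may do better at a particular smooth $\beta$. The rates for the coefficient function are proved only away from the endpoints. We do not claim that the logarithm in Theorem 3(b) or the loss of $1/q$ in Theorem 3(d) is sharp.

## Appendix A: Proof of Theorem 1

We begin with three facts that are also used later. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and is supported in $(-3/5,3/5)$. Put $w(s)=s^k(1-s)^k$.

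First, let $U\in C^k[0,1]$, and suppose that its derivatives of orders $0,\dots,k-1$ vanish at both endpoints. Integration by parts gives
$$\int U\,d\mu_f=(-1)^k\langle f,U^{(k)}\rangle,\qquad f\in\mathcal F.\tag{4}$$

**Lemma 1.** *Under (P), $\|f\|_{L^1}+\int w\,d\mu_f\le C\|f\|_\Gamma$ for all $f\in\mathcal F$.*

*Proof.* By (4), $\int w\,d\mu_f=|\langle f,w^{(k)}\rangle|\le C\|f\|_{L^1}$. It remains to bound $\|f\|_{L^1}$.

Let $\Pi$ be the $L^2$ projection onto polynomials of degree less than $k$. It is bounded on $L^1$. For $k\ge1$, the function $\tau_s$ has $L^1$ norm $(1-s)^k/k!$, and it differs by such a polynomial from a function of $L^1$ norm $s^k/k!$. Hence $\|\tau_s-\Pi\tau_s\|_{L^1}\le Cw(s)$, and
$$\|f\|_{L^1}\le\|\Pi f\|_{L^1}+C|\langle f,w^{(k)}\rangle| .$$
This inequality is trivial for $k=0$.

Suppose that $f_m\in\mathcal F$, $\|f_m\|_{L^1}=1$ and $\|f_m\|_\Gamma\to0$. Since $\Gamma$ is continuous, every weak-star limit $\nu$ of the measures $f_m\,dt$ satisfies $\iint\Gamma\,d\nu\,d\nu=0$. By (P), $\nu=0$. All moments of $f_m$ therefore tend to zero, which contradicts the last display. ∎

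**Lemma 2.** *Let $k\ge1$. There are bounded functions $\Phi^\pm$ and smooth functions $K^\pm$, all supported in $(-1,1)$, with $\int K^\pm=1$ and the following property. Write $K_h=h^{-1}K(\cdot/h)$, and likewise $\Phi_h$. For $f\in\mathcal F$, almost everywhere on $(h,1-h)$,*
$$K_h^\pm*f-f=h^k\,\Phi_h^\pm*\mu_f,\qquad K_h^-*f\le f\le K_h^+*f .$$
*Consequently, almost everywhere on that interval,*
$$|f-\beta|\le\sum_\pm\left\{|K_h^\pm*(f-\beta)|+|K_h^\pm*\beta-\beta|\right\}.\tag{5}$$

*Proof.* Put $\Phi^-(x)=-\chi(x)x^{k-1}1\{x>0\}/(k-1)!$ and $\Phi^+=\Phi^-+\chi$. Then $\Phi^-\le0\le\Phi^+$. Since $\chi=1$ near zero, the distributions $K^\pm=\delta_0+D^k\Phi^\pm$ are smooth functions with integral one. Rescaling and convolving with $f$ gives the identity. The inequalities follow from $\mu_f\ge0$. ∎

**Part (a).** We use the standard projection inequality (see Bellec, 2018). Let $\eta$ be the vector of true means, $\hat\eta$ the fitted vector, and $v$ the vector produced by $(\alpha,g)$, where $g\in\mathcal F_N$. Let $\mathsf P$ project onto the column space of the design, which has dimension at most $N+2$. Since $\hat\eta$ is a projection onto a convex set containing $v$,
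$$\|\hat\eta-\eta\|_n^2\le\|v-\eta\|_n^2+2\langle\epsilon,\hat\eta-v\rangle_n-\|\hat\eta-v\|_n^2\le\|v-\eta\|_n^2+\|\mathsf P\epsilon\|_n^2 .$$
Thus $ER_n(N)\le\inf_{g\in\mathcal F_N}\|g-\beta\|_\Gamma^2+\sigma^2(N+2)/n$. ∎

**Part (b).** Choose $c\in(0,1)$ such that $N_n\ge cn$ for infinitely many $n$. Let $\mathcal P_M$ be the polynomials of degree at most $M$, and let $\Pi_M$ be the $L^2$ projection onto $\mathcal P_M$. Call $g\in\mathcal F_M$ *strict* if all coefficients of $g^{(k)}$ in the basis $b_j(\cdot,M-k)$ are positive. The strict elements form the interior of $\mathcal F_M$ in $\mathcal P_M$, and they remain strict when $M$ increases.

We first choose $n_1<n_2<\cdots$, with $M_l=N_{n_l}\ge cn_l$ increasing, and strict $g_l\in\mathcal F_{M_l}$ such that
$$\Pi_{M_{l-1}}g_l=g_{l-1},\qquad\|g_l\|_{L^2}\ge l\qquad(l\ge2).$$
Start with $g_1(t)=t^k$. The polynomial $v_M(t)=M^{3/4}t^M$ lies in $\mathcal F_M$. As $M\to\infty$, its $L^1$ norm tends to zero and its $L^2$ norm tends to infinity. In particular, $\Pi_{M_{l-1}}v_M\to0$. For $M_l$ large enough, $g_l=(g_{l-1}-\Pi_{M_{l-1}}v_{M_l})+v_{M_l}$ has the required properties.

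The formula $\Lambda(p)=\langle p,g_l\rangle$, for $p\in\mathcal P_{M_l}$, now defines a linear functional on all polynomials. It is unbounded in the $L^2$ norm, so its kernel is dense in $L^2$. There is therefore an orthonormal basis $(\phi_j)$ of $L^2$ whose first $M_l$ elements span $\mathcal P_{M_l}\cap g_l^\perp$, for every $l$. Set
$$X=\sum_ja_jU_j\phi_j,$$
where the $U_j$ are independent and uniform on $[-1,1]$, and the numbers $0<a_j\le2^{-j}$ decrease strictly. Then $\|X\|_{L^2}\le1$, and the eigenvalues are $a_j^2/3$. Take $\alpha=0$ and $\beta=0$.

We choose the $a_j$ recursively. Suppose that $a_1,\dots,a_{M_l}$ are fixed. Let $X^{[l]}$ be the corresponding partial sum, and let $n=n_l$. Since $g_l$ is strict, $\mathcal F_{M_l}+\mathbb Rg_l=\mathcal P_{M_l}$. Also $\langle X^{[l]},g_l\rangle=0$. Hence the vectors $(\langle X_i^{[l]},f\rangle)_{i\le n}$, for $f\in\mathcal F_{M_l}$, fill the column space of $(U_{ij})_{i\le n,\,j\le M_l}$. Almost surely, this space has dimension $\min(n,M_l)\ge cn$.

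Choose measurably an $f_l\in\mathcal F_{M_l}$ that produces the projection of $\epsilon$ onto this space. The reduction in squared error,
$$\|\epsilon\|_n^2-\|\epsilon-\langle X^{[l]},f_l\rangle\|_n^2,$$
is distributed as $\chi^2_{\min(n,M_l)}/n$. It exceeds $3c/4$ with probability tending to one.

The function $f_l$ does not depend on the later $a_j$. Require $a_j\le\delta_l2^{-j}$ for all $j>M_l$, so that $\|X-X^{[l]}\|_{L^2}\le\delta_l$. For $\delta_l$ small enough, replacing $X^{[l]}$ by $X$ changes the reduction by at most $c/4$ with probability at least $1-1/l$. Each $a_j$ is subject to only finitely many such requirements, so all of them can be met.

Finally, the squared norm of a projection onto a convex cone equals the largest attainable reduction. Hence $P\{R_{n_l}(M_l)\ge c/2\}\to1$. ∎

**Part (c).** For $F=a+\langle X,f\rangle$, put $|F|_1=|a|+\|f\|_{L^1}$. Apply the strong law in separable Banach spaces (Ledoux and Talagrand, 1991, Chapter 7) to $X$, $X\otimes X$, $\epsilon$ and $\epsilon X$, with supremum norms. It gives $\Delta_n\to0$ almost surely such that, for all such $F$,
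$$\big|\|F\|_n^2-\|F\|^2\big|\le\Delta_n|F|_1^2,\qquad|\xi(F)|\le\Delta_n|F|_1 .$$

Let $\hat F=\hat\alpha_N-\alpha+\langle X,\hat\beta_N-\beta\rangle$. Lemma 1 gives $|\hat F|_1\le C_\beta(1+\|\hat F\|)$. Fix $g\in\mathcal F_M$, and put $G=\langle X,g-\beta\rangle$. For $N\ge M$, the least squares property gives $\|\hat F\|_n^2\le\|G\|_n^2+2\xi(\hat F-G)$. Therefore
$$R(N)\le\|G\|^2+C_{\beta,g}\,\Delta_n\{1+R(N)\}.$$
It follows that $\limsup_n\sup_{N\ge N_n}R(N)\le\|g-\beta\|_\Gamma^2$, which can be made arbitrarily small.

On the same event, take any sequence of orders $N\ge N_n$. Then $\hat\beta_N-\beta$ is bounded in $L^1$ and tends to zero in $\|\cdot\|_\Gamma$. As in Lemma 1, it tends to zero in the weak-star topology of measures. For fixed small $h$, equicontinuity gives $K_h^\pm*(\hat\beta_N-\beta)\to0$ uniformly on $T$. Apply (5), which holds everywhere on $T$ by continuity, and then let $h\to0$. ∎

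## Appendix B: Proof of Theorem 2

### B.1 Preliminaries

By (4) and (A4), for $f,g\in\mathcal F$ and $U\in C_c^\infty(0,1)$,
$$\left|\int U\,d(\mu_f-\mu_g)\right|\le C\|U\|_{H^{\gamma+1/2}}\|f-g\|_\Gamma.\tag{6}$$

Fix $\varphi\in C_c^\infty(\mathbb R)$ and $\nu>0$. Let $\varphi_l(s)=\varphi((s-c_l)/h_l)$ with $h_l\le1$, and suppose that no point lies in more than three of the supports. Then
$$\Big\|\sum_lu_l\varphi_l\Big\|_{H^\nu}^2\le C_{\varphi,\nu}\sum_lu_l^2h_l^{1-2\nu}.\tag{7}$$
To see this, use the Sobolev–Slobodeckij form of the norm. At each point, or pair of points, at most six terms of the sum contribute to the integrand. The Cauchy–Schwarz inequality and scaling give (7).

Put $W(s)=\langle X,\tau_s\rangle$ if $k\ge1$, and $W=X$ if $k=0$. Then
$$\langle X,g\rangle=\langle X,p_g\rangle+\int W\,d\mu_g,\qquad g\in\mathcal F.\tag{8}$$
Since $W^{(k)}=(-1)^kX$ in mean square, $W$ satisfies (A2) with $\gamma$ in place of $r$.

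Let $\mathcal H$ be the closure in $L^2(P)$ of the variables $a+\langle X,g\rangle$. It contains $W(s)$ and its mean-square derivatives. By (A3) and Hölder's inequality, there is $c_0>0$ such that
$$(E|F|^q)^{1/q}\le C\|F\|,\qquad E|F|\ge c_0\|F\|,\qquad F\in\mathcal H.\tag{9}$$
For $k\ge1$ the paths of $W$ are continuous. For $k=0$ we take the continuous version given by Kolmogorov's criterion, which applies because $q\min(r,1)>1$.

### B.2 Approximation by the sieve

The scale $N^{-1/2}$ in the next lemma is classical for polynomials with positive Bernstein coefficients (Lorentz, 1963).

**Lemma 3.** *Under (A2), for each $g\in\mathcal F$ there is $g_N\in\mathcal F_N$ with $\|g_N-g\|_\Gamma\le CV(g)N^{-\min(\gamma,2)/2}$.*

*Proof.* Put $M=N-k$. For $x\in(0,1)$, let $\pi_x=(M+1)b_{\lfloor Mx\rfloor}(\cdot,M)$. This is a beta density with mean $(\lfloor Mx\rfloor+1)/(M+2)$ and variance at most $1/(4M)$. Hence
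$$\left|\int(s-x)\pi_x(s)\,ds\right|\le\frac CN,\qquad\int(s-x)^2\pi_x(s)\,ds\le\frac CN .$$
Use the Hölder bound on $W$ if $\gamma<1$, and a first-order Taylor expansion if $\gamma>1$. In both cases, Jensen's inequality gives
$$\left\|\int W(s)\pi_x(s)\,ds-W(x)\right\|\le CN^{-\min(\gamma,2)/2}.$$
Let $g_N$ have polynomial part $p_g$ and $k$th derivative $\int\pi_x\,d\mu_g(x)$. Then $g_N\in\mathcal F_N$, and the claim follows from (8). ∎

### B.3 A one-sided bound for the noise

**Lemma 4.** *Assume (A2) and (A3), and let $g\in\mathcal F$. Consider any of the following cases.*

*(i) (A4) holds, and $N_1,d,D,Q$ are as in the first statement of Theorem 2.*

*(ii) (A4) and (P) hold, $N_1=\infty$, and $d,D,Q$ are as in the second statement of Theorem 2.*

*(iii) (P) holds, $N_1=\infty$, $D=1/h$ and $Q=V(g)h^{\gamma-1/q}$ for some $h\in(0,1]$.*

*Then there are random variables $A,B\ge0$ with $EA^2\le C\sigma^2D/n$ and $EB\le C\sigma Q/\sqrt n$ such that, almost surely,*
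$$\xi(F)\le A\|F\|+B\quad\text{for all }F=a+\langle X,f-g\rangle,\ \ a\in\mathbb R,\ f\in\mathcal F_{N_1}.\tag{10}$$

*Proof.* Steps 1–3 apply to any gauge $d$. The gauge for case (iii) is specified in Step 6.

**Step 1: a partition.** Take the maximal closed dyadic intervals $I\subset[0,1]$ with $|I|\le\min_Id$. Call them $I_l=[x_{l-1},x_l]$, for $1\le l\le m$. The parent of $I_l$ contains a point where $d<2|I_l|$. Since $d$ is 1-Lipschitz,
$$|I_l|\le d\le4|I_l|\quad\text{on }I_l .$$
Adjacent intervals therefore have lengths within a factor of four, and $8\le m\le4\int1/d$.

**Step 2: projection.** Let $\mathcal V\subset\mathcal H$ be spanned by the constant $1$, the variables $\langle X,t^j\rangle$ for $0\le j<k$, and the variables $W^{(j)}(x_l)$ for $0\le j<\gamma$ and $0\le l\le m$. Its dimension is at most $Cm$. Let $(e_j)$ be an orthonormal basis of $\mathcal V$, and put
$$Z(s)=W(s)-\sum_je_j\,E\{e_jW(s)\},\qquad\zeta(s)=\xi(Z(s)),\qquad A_0^2=\sum_j\xi(e_j)^2 .$$
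The process $\zeta$ has continuous paths, and $EA_0^2\le C\sigma^2m/n$. By (8), the component of $F$ orthogonal to $\mathcal V$ is $\int Z\,d(\mu_f-\mu_g)$. Hence
$$\xi(F)\le A_0\|F\|+\int|\zeta|\,d\mu_f+\int|\zeta|\,d\mu_g.\tag{11}$$

**Step 3: a maximal inequality.** Let $\mathcal I$ be a finite family of intervals in $[0,1]$, each having some $x_l$ as an endpoint. We claim that
$$\left\{E\max_{I\in\mathcal I}\frac{\sup_I\zeta^2}{|I|^{2\gamma}}\right\}^{1/2}\le\frac{C\sigma}{\sqrt n}\,(\#\mathcal I)^{1/q}.\tag{12}$$

Orthogonal projection preserves the mean-square Hölder bound on $W$. Moreover, $Z$ and its derivatives of order less than $\gamma$ vanish at every $x_l$. With $\theta=\min(\gamma,1)$, Taylor's formula and (9) give
$$\{E|Z(s)-Z(t)|^q\}^{1/q}\le C|I|^\gamma\big(|s-t|/|I|\big)^\theta,\qquad s,t\in I\in\mathcal I .$$

Divide each $I\in\mathcal I$ into $2^j$ equal parts. Let $\Delta_j$ be the vector of all increments of $Z$ over these parts, each divided by the corresponding $|I|^\gamma$. For independent centered random vectors and $q\ge2$, Nemirovski's inequality states that
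$$E\Big|\sum_iv_i\Big|_{\ell^q}^2\le(q-1)\sum_iE|v_i|_{\ell^q}^2$$
(Dümbgen et al., 2010). Together with (A1) and Jensen's inequality, it gives
$$E|\xi(\Delta_j)|_{\ell^\infty}^2\le\frac{(q-1)\sigma^2}n\big(E|\Delta_j|_{\ell^q}^q\big)^{2/q}\le\frac{C\sigma^2}n(2^j\,\#\mathcal I)^{2/q}\,2^{-2j\theta}.$$
Since $\zeta$ is continuous and vanishes at an endpoint of each $I$, dyadic expansion gives
$$\max_{I\in\mathcal I}|I|^{-\gamma}\sup_I|\zeta|\le\sum_{j\ge0}|\xi(\Delta_j)|_{\ell^\infty}.$$
The $L^2$ norms of the terms are summable because $q\theta>1$. This proves (12).

Put $M_l=\sup_{I_l}|\zeta|$. Applying (12) to a single interval gives
$$EM_l^2\le\frac{C\sigma^2|I_l|^{2\gamma}}n,\qquad E\int|\zeta|\,d\mu_g\le\frac{C\sigma}{\sqrt n}\int d^\gamma\,d\mu_g.\tag{13}$$

**Step 4: a smooth majorant, and case (i).** Let $f\in\mathcal F_{N_1}$ and $M=N_1-k$. The function $f^{(k)}(s)/(1-s)^M$ is a nonnegative combination of powers of $s/(1-s)$, so it is nondecreasing. Also $x_2\le3d(0)\le1/(2N_1)$. Hence
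$$\sup_{I_1}f^{(k)}\le(1-x_2)^{-M}\inf_{I_2}f^{(k)}\le2\inf_{I_2}f^{(k)} .$$
It follows that $\mu_f(I_1)\le8\mu_f(I_2)$. By symmetry, $\mu_f(I_m)\le8\mu_f(I_{m-1})$.

Let $c_l$ be the midpoint of $I_l$, and define
$$U(s)=\sum_{l=2}^{m-1}u_l\,\chi\!\left(\frac{s-c_l}{|I_l|}\right),$$
where $u_2=M_2+8M_1$, $u_{m-1}=M_{m-1}+8M_m$, and $u_l=M_l$ otherwise. The $l$th bump equals one on $I_l$. It is supported in the interior of $I_{l-1}\cup I_l\cup I_{l+1}$, where $d\ge|I_l|/4$. Thus $U\in C_c^\infty(0,1)$, and $U$ does not depend on $f$. By (7) and (13),
$$E\|U\|_{H^{\gamma+1/2}}^2\le C\sum_l\frac{Eu_l^2}{|I_l|^{2\gamma}}\le\frac{C\sigma^2m}n,\qquad E\int U\,d\mu_g\le\frac{C\sigma}{\sqrt n}\int d^\gamma\,d\mu_g .$$

We now use the positivity of $\mu_f$, then (6), and then $\|f-g\|_\Gamma\le\|F\|$:
$$\int|\zeta|\,d\mu_f\le\sum_lM_l\,\mu_f(I_l)\le\int U\,d\mu_f\le\int U\,d\mu_g+C\|U\|_{H^{\gamma+1/2}}\|F\| .$$
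In view of (11), case (i) holds with $A=A_0+C\|U\|_{H^{\gamma+1/2}}$ and $B=\int(U+|\zeta|)\,d\mu_g$.

**Step 5: case (ii).** Treat $I_2,\dots,I_{m-1}$ as in Step 4, now with $u_l=M_l$ for every $l$. It remains to bound $\int|\zeta|\,d\mu_f$ over the two end intervals.

By (8), $\|g-p_g\|_\Gamma\le CV(g)$. Applying Lemma 1 to $f-p_g\in\mathcal F$ therefore gives
$$\int w\,d\mu_f\le C\{\|F\|+V(g)\}.\tag{14}$$
Let $M'$ be the supremum of $|\zeta|/w$ over $(I_1\cup I_m)\cap(0,1)$. On $[2^{-j-1}x_1,2^{-j}x_1]$ we have $w\ge c(2^{-j}x_1)^k$. Apply (12) to each interval $[0,2^{-j}x_1]$ separately and sum over $j\ge0$. Do the same at the right endpoint. Since $\gamma-k=r>0$,
$$(EM'^2)^{1/2}\le\frac{C\sigma}{\sqrt n}\{d(0)^r+d(1)^r\}.\tag{15}$$
By (14), the end intervals contribute at most $CM'\{\|F\|+V(g)\}$. Add $CM'$ to $A$ and $CM'V(g)$ to $B$.

**Step 6: case (iii).** Put $u(s)=\min(s,1-s)$ and
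$$d(s)=\frac h8\max\{u(s),h^{\gamma/r}\}^{k/\gamma}.$$
This is a gauge with $d(0)=d(1)=h^{\gamma/r}/8$. Since $k<\gamma$, we have $m\le4\int1/d\le C/h$.

If $s\in I_l$ and $2\le l\le m-1$, then $u(s)\ge d(0)/4$. Therefore $|I_l|^\gamma\le d(s)^\gamma\le Ch^\gamma w(s)$. By (12) and (15), the variable $M^*=\sup_{(0,1)}|\zeta|/w$ satisfies
$$(EM^{*2})^{1/2}\le C\sigma n^{-1/2}h^{\gamma-1/q}.$$
By (14), the two integrals in (11) sum to at most $CM^*\{\|F\|+V(g)\}$. Take $A=A_0+CM^*$ and $B=CM^*V(g)$. ∎

### B.4 Completion of the proof

We prove (1) in all three cases of Lemma 4. Cases (i) and (ii) give Theorem 2.

**Comparison of norms.** Put $\kappa=C_1(Q+\sigma)/(\delta\sqrt n)$, where $C_1$ is a large constant. Let $\mathcal K$ consist of the variables $\lambda F$ with $F$ as in (10), $0\le\lambda\le1$ and $\|\lambda F\|\le\kappa$. Since $B\ge0$, the bound (10) also holds on $\mathcal K$. Define
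$$S=\sup_{F\in\mathcal K}\Big(E|F|-\frac1n\sum_i|F_i|\Big)\ge0 .$$

Let $\eta_i$ be independent random signs, independent of the data. We use symmetrization and the contraction inequality
$$E\sup_F\sum_i\eta_i|F_i|\le E\sup_F\sum_i\eta_iF_i$$
(Ledoux and Talagrand, 1991, Theorem 4.12 and its proof). Lemma 4, applied with the $\eta_i$ as errors, then gives
$$ES\le2E\sup_{F\in\mathcal K}\frac1n\sum_i\eta_iF_i\le C\left(\kappa\sqrt{D/n}+Q/\sqrt n\right).$$
For $C_1$ large and $D\le c\delta^2n$ with $c$ small, Markov's inequality gives $S\le c_0\kappa/2$ with probability at least $1-\delta/4$. On this event, rescaling to norm $\kappa$ and using (9) shows that every $F$ in (10) satisfies
$$\|F\|\ge\kappa\quad\Longrightarrow\quad\|F\|_n\ge c_0\|F\|/2.\tag{16}$$

**The least squares inequality.** Take $g_{N_0}$ from Lemma 3, and put
$$\hat F=\hat\alpha_N-\alpha+\langle X,\hat\beta_N-g\rangle,\qquad G=\langle X,g_{N_0}-g\rangle,\qquad G_0=\langle X,g-\beta\rangle .$$
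Since $g_{N_0}\in\mathcal F_N$ for $N\ge N_0$,
$$\|\hat F+G_0\|_n^2\le\|G+G_0\|_n^2+2\xi(\hat F)-2\xi(G).$$
By (10), for all $N_0\le N\le N_1$,
$$\|\hat F\|_n^2\le4A\|\hat F\|+4B+B',\qquad B'=2\|G+G_0\|_n^2+2\|G_0\|_n^2+4|\xi(G)| .$$
None of $A,B,B'$ depends on $N$, and $EB'\le C(\|G\|^2+\|G_0\|^2+\sigma^2/n)$. Together with (16), this gives
$$\|\hat F\|^2\le\kappa^2+C(A^2+B+B').$$
Apply Markov's inequality at level $\delta/4$ to each of $A^2$, $B$ and $B'$. Since $R(N)\le2\|\hat F\|^2+2\|G_0\|^2$, Lemmas 3 and 4 yield (1). ∎

## Appendix C: Proof of Theorem 3

Take $g=\beta$ in (1), and put $u(s)=\min(s,1-s)$. In parts (a)–(c), let $h=n^{-1/(2\gamma+2)}$.

**Part (a).** Use the gauge $d=\frac18\min(h,\eta+u)$ with $\eta=1/N_1$. Then $D\le C(h^{-1}+\log N_1)=o(n)$ and $Q\le Lh^\gamma$. Since $1/(nh)=h^\gamma/\sqrt n=\rho_n$, we obtain (2).

Under (P), take $\eta=n^{-1/(2r)}$ instead. Then $D\le C(h^{-1}+\log n)\le C/h$, and the enlarged $Q$ is at most $L(h^\gamma+2n^{-1/2})$.

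**Part (b).** Let $S$ be a set of $J$ points carrying $\mu_\beta$. With $\eta$ as in (a), use
$$d(s)=\tfrac18\min\big\{1,\ \eta+u(s),\ n^{-1/(2\gamma)}+\operatorname{dist}(s,S)\big\}.$$
In both cases $Q\le3Ln^{-1/2}$ and $D\le C\{1+J\log n+\log(1/\eta)\}$. The claim follows from (1).

**Part (c).** Put $e=\hat\beta_N-\beta$, and take $n$ so large that $T\subset(h,1-h)$. Let $v\in L^2$ be supported in $T$, and let $\psi$ be the convolution of $v$ with the reflection of $K_h^\pm$. Then $\psi\in C_c^\infty(0,1)$, and the Fourier transform gives $\|\psi\|_{H^{r+1/2}}\le Ch^{-r-1/2}\|v\|_{L^2}$. By (A4) and duality,
$$\|K_h^\pm*e\|_{L^2(T)}\le Ch^{-r-1/2}\|e\|_\Gamma=O_P(h^k),$$
uniformly in $N$, because $\|e\|_\Gamma=O_P(h^{\gamma+1/2})$.

By Lemma 2, $K_h^\pm*\beta-\beta=h^k\Phi_h^\pm*\mu_\beta$. Young's inequality bounds its $L^1(T)$ norm by $CLh^k$. Under the density assumption, it gives the same bound in $L^2(T)$. Now apply (5).

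**Part (d).** Use (1) in case (iii) of Lemma 4, with $h=n^{-1/(2\gamma'+2)}$. ∎

## Appendix D: Proof of Theorem 4

We take $\alpha=0$. Constants in this appendix may also depend on $L$ and $\sigma$.

**Part (a).** Let $m=\lceil n^{1/(2\gamma+2)}\rceil$, and divide $[1/4,3/4]$ into $m$ intervals of length $h=1/(2m)$. Choose a nonzero $\varphi\in C_c^\infty(0,1)$ orthogonal to all polynomials of degree at most $\lfloor r\rfloor$. Let $\varphi_l$ be its translate and dilate to the $l$th interval, with the same height. For $\omega\in\{0,1\}^m$, put
$$\beta_\omega(t)=\frac{Lt^k}{2\,k!}+c_1h^k\sum_l\omega_l\varphi_l(t).$$
For small $c_1$, we have $0\le\beta_\omega^{(k)}\le L$.

Taylor's formula and (A2) give $\|\varphi_l\|_\Gamma\le Ch^{r+1}$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is therefore
$$\frac{n\|\beta_\omega-\beta_{\omega'}\|_\Gamma^2}{2\sigma^2}\le Cc_1^2nh^{2\gamma+2}\le\frac12$$
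for small $c_1$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Given $\tilde\beta$, let $\tilde\omega_l\in\{0,1\}$ be nearest to $\langle\tilde\beta-\beta_{\mathbf 0},\varphi_l\rangle/(c_1h^k\|\varphi_l\|_{L^2}^2)$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), there is an $\omega$ under which the expected number of wrong coordinates is at least $m/4$. This number is at most $m$, so it is at least $m/8$ with probability at least $1/7$.

Each wrong coordinate satisfies $|\langle\tilde\beta-\beta_\omega,\varphi_l\rangle|\ge ch^{k+1}$. On the event above, a suitable choice of signs in $\psi=\sum_l\pm\varphi_l$ thus gives $\langle\tilde\beta-\beta_\omega,\psi\rangle\ge ch^k$. The $L^1$ bound follows from $\|\psi\|_\infty\le C$. By (7), $\|\psi\|_{H^{r+1/2}}^2\le Ch^{-2r-1}$, so (A4) gives $\|\tilde\beta-\beta_\omega\|_\Gamma^2\ge ch^{2\gamma+1}\ge c\rho_n$. ∎

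**Part (b).** Let $f\in\mathcal F_N$ and $p=f^{(k)}$, and write $x=s-1/2$. For $|x|\le1/4$, the second derivative of $\log b_j(s,N-k)$ is at least $-16N$. Thus $b_j(1/2+x,N-k)e^{8Nx^2}$ is log-convex, and hence convex. It follows that
$$\{p(1/2+x)+p(1/2-x)\}e^{8Nx^2}$$
is even and convex, and so is nondecreasing on $[0,1/4]$. Put $h=1/(12\sqrt N)$. Since $e^{32Nh^2}<2$,
$$\mu_f\{|x|\le h\}\le2\,\mu_f\{h\le|x|\le2h\}.\tag{17}$$

Let $\ell=4h$ if $\gamma<2$, and $\ell=1/2$ if $\gamma>2$. Define $U\in C_c^\infty(0,1)$ by
$$U(s)=(1-3x^2/h^2)\,\chi(x/\ell).$$
This function is at most $1$ for $|x|\le h$, at most $-2$ for $h\le|x|\le2h$, and nonpositive elsewhere. By (17), $\int U\,d\mu_f\le0$ for every $f\in\mathcal F_N$.

Also $\|U\|_{H^{\gamma+1/2}}\le Ch^{-\min(\gamma,2)}$. This follows from (7) when $\ell=4h$, and from the triangle inequality when $\ell=1/2$.

Choose $\beta$ so that $\mu_\beta$ has mass $L$ and a smooth density supported in $\{|x|\le h/3\}$. Then $\int U\,d\mu_\beta\ge2L/3$. By (6), $\|f-\beta\|_\Gamma\ge cLh^{\min(\gamma,2)}$ for every $f\in\mathcal F_N$. ∎

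**Part (c).** Define integers $M_l\ge k$ by $2M_l+3=(2k+3)3^l$, for $l\ge0$, and keep those with $M_l\le N$. Their number $m$ satisfies $m\asymp\log N$ and $m\le2n$. The functions $f_l(t)=(-1)^k(1-t)^{M_l}$ belong to $\mathcal F_N$. Put $G_l=\langle X,f_l\rangle/\|f_l\|_\Gamma$. The formula for $\|\cdot\|_\Gamma$ in Section 3 gives
$$EG_lG_j=\frac{2\sqrt{(2M_l+3)(2M_j+3)}}{(2M_l+3)+(2M_j+3)}\le2\cdot3^{-|l-j|/2}.$$
The covariance matrix of $(G_l)$ therefore has bounded operator norm.

Let $\lambda$ be the largest eigenvalue of the empirical Gram matrix of $(G_l)$. An $n\times m$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt m$. Hence $E\sqrt\lambda\le C$.

Given the errors, each $\xi(G_l)$ is $N(0,\|\epsilon\|_n^2/n)$. Each one therefore exceeds $c/\sqrt n$ with probability at least some $c_2>0$. The fraction that do so has mean at least $c_2$, so it is at least $c_2/2$ with probability at least $c_2/2$. On that event,
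$$\Sigma:=\sum_l\xi(G_l)_+^2\ge cm/n .$$

The fitted vector of $\hat F=\hat\alpha_N+\langle X,\hat\beta_N\rangle$ is the projection of $\epsilon$ onto a convex cone. This cone contains the vector of $F=\sum_l\xi(G_l)_+G_l$. Therefore
$$\xi(\hat F)=\|\hat F\|_n^2\ge\frac{\xi(F)^2}{\|F\|_n^2}\ge\frac\Sigma\lambda .$$
Apply Lemma 4(i) with $g=0$, $N_1=N$ and $d(s)=\frac18\{N^{-1}+\min(s,1-s)\}$. Then $B=0$ almost surely, $EA^2\le Cm/n$ and $\xi(\hat F)\le A\|\hat F\|$. By Markov's inequality, $\lambda\le C$ and $A^2\le Cm/n$ outside an event of probability at most $c_2/4$. With probability at least $c_2/4$, we conclude that
$$R(N)=\|\hat F\|^2\ge\frac{\Sigma^2}{\lambda^2A^2}\ge\frac{cm}n\ge\frac{c\log N}n .\qquad∎$$
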